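# Logarithmic Error Bounds for Polyconvex Relaxations of Variational Problems

Claude

*Autonomous unpublished manuscript*

We study Roubíček's finite-element scheme, which uses element-wise constant Young measures with prescribed minors. For coercive integrands of $p$-growth, $p>\min(m,n)$, that are Hölder continuous in $(x,u)$, the discrete minima approach the minimum of the polyconvexified problem at the rate $\mathcal O(1/|\log d|)$. No regularity of solutions is assumed. In general the rate is no better than logarithmic. For $n\ge2$ variables and $m\ge20$ components we construct a polyconvex integrand of any prescribed finite smoothness, with a unique and Lipschitz minimizer, for which the energy error of every conforming piecewise polynomial approximation is at least a negative power of the logarithm of its size. A $C^\infty$ variant still excludes every algebraic rate.

Keywords: vectorial variational problem, polyconvexity, Young measures, finite elements, error estimates, lower bounds.

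2020 Mathematics Subject Classification: 65N30, 65N15, 49J45, 49M25.

## 1. Introduction

We are concerned with the numerical solution of the problem

$$\text{minimize}\quad \Phi(u)=\int_\Omega\varphi(x,u(x),\nabla u(x))\,\mathrm dx\qquad\text{for }u\in W^{1,p}(\Omega;\mathbb R^m), \tag{P}$$

where $\Omega\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain and $\mu:=\min(m,n)<p<\infty$. We write $M_s(A)$ for the vector of all $s\times s$ minors of $A\in\mathbb R^{m\times n}$, and $M=(M_1,\dots,M_\mu)$. A function of $A$ is polyconvex [2] if it is a convex function of $M(A)$. The letters $c,C$ denote positive constants that may change from line to line, and $t_+=\max(t,0)$.

When $\varphi(x,u,\cdot)$ is not quasiconvex, minimizing sequences may oscillate, and a standard discretization has to resolve these oscillations. Roubíček [16] proposed a scheme $(\mathrm{RP}_d)$, with mesh size $d$, which records them in one Young measure per element. He proved its convergence when the quasiconvex envelope is polyconvex. He also obtained the energy error $\mathcal O(d^\alpha)$ for $n=1$, and for $m=1$ if some solution lies in $W^{1+\alpha,\infty}$. Error estimates for $\mu\ge2$ were left as an open problem [16, Sect. 5]. The later work known to us treats scalar problems [3, 8], polyconvex problems with small loads [7], or the polyconvex envelope at a single matrix [4, 12], or else proves convergence without a rate [1, 14].

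Our aim is to show that the general answer is logarithmic. The scheme and our growth and Hölder assumptions are stated in Sect. 2. In Sect. 3 we prove that, for all $m$ and $n$, the scheme approximates the minimum of the polyconvexified problem with an error $\mathcal O(1/|\log d|)$, and with an algebraic error if $\mu=1$. No regularity of solutions is used. If the quasiconvex envelope is polyconvex, this is the error with respect to $\inf(\mathrm P)$.

The main result is the lower bound in Sects. 4 and 5. For $n\ge2$ and $m\ge20$ we construct $\varphi=W(A)+\varphi_0(x,u)$, with $W$ polyconvex and with any prescribed finite smoothness, for which the error is at least $c|\log d|^{-\kappa}$. This problem needs no relaxation at all, and its minimizer is unique and Lipschitz. Adaptive meshes and higher polynomial degrees do not restore an algebraic rate. We do not determine the best exponent $\kappa$, and our lower bound does not cover $m<20$. A comparison with earlier results is made in Sect. 6.

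## 2. The polyconvex relaxation of (P) and its discretization

We suppose that $\varphi$ is continuous and that, for some $0<\alpha\le1$,

$$c(|u|^p+|A|^p)-C\le\varphi(x,u,A)\le C(1+|u|+|A|)^p, \tag{2.1}$$

$$|\varphi(x,u,A)-\varphi(x',u',A)|\le C\big(|x-x'|^\alpha\Lambda^p+|u-u'|^\alpha\Lambda^{p-\alpha}\big), \tag{2.2}$$

where $\Lambda=1+|u|+|u'|+|A|$.

For $0<d\le1/2$, let $\mathcal T_d$ be a triangulation of $\Omega$ whose simplices have diameter at most $d$ and contain a ball of radius $cd$. Let $U_d$ be the space of continuous element-wise affine maps. The scheme is

$$\left.\begin{array}{ll}\text{minimize}&\displaystyle\sum_{E\in\mathcal T_d}\int_E\int\varphi(x,u(x),A)\,\nu_E(\mathrm dA)\,\mathrm dx\\[2mm] \text{subject to}&u\in U_d,\quad\displaystyle\int M\,\mathrm d\nu_E=M(\nabla u|_E)\ \text{ for all }E\in\mathcal T_d,\end{array}\right\} \tag{RP$_d$}$$

where the $\nu_E$ are finitely supported probability measures. In [16] it is formulated with generalized Young functionals and then reduced to such measures; see Corollary 4.3 there.

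For $\xi=(\xi_1,\dots,\xi_\mu)$ in the space of minors, put $[\xi]=\max_s|\xi_s|^{1/s}$ and

$$g(x,u,\xi)=\inf\Big\{\int\varphi(x,u,A)\,\nu(\mathrm dA);\ \int M\,\mathrm d\nu=\xi\Big\},$$

again over finitely supported probability measures. Then $g$ is convex in $\xi$, and $g(x,u,M(A))$ is the polyconvex envelope of $\varphi$ [10, Chap. 6]. The polyconvexified problem is

$$\text{minimize}\quad J(u)=\int_\Omega g(x,u,M(\nabla u))\,\mathrm dx\qquad\text{for }u\in W^{1,p}(\Omega;\mathbb R^m). \tag{AP}$$

By the relaxation theorem [10, Chap. 9], $\inf(\mathrm{AP})=\inf(\mathrm P)$ whenever the quasiconvex envelope of $\varphi(x,u,\cdot)$ is polyconvex for all $(x,u)$. This is always so for $\mu=1$.

**Lemma 2.1.** *Let (2.1) and (2.2) hold. Then, with $\Lambda=1+|u|+|u'|+[\xi]+[\xi']$,*

$$c(|u|^p+|\xi_1|^p)-C\le g(x,u,\xi)\le C(1+|u|+[\xi])^p, \tag{2.3}$$

$$|g(x,u,\xi)-g(x',u',\xi')|\le C\Big(|x-x'|^\alpha\Lambda^p+|u-u'|^\alpha\Lambda^{p-\alpha}+\sum_{s}|\xi_s-\xi'_s|\Lambda^{p-s}\Big). \tag{2.4}$$

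*Moreover, for every $u\in U_d$,*

$$\inf(\mathrm{AP})\le\inf_{U_d}J\le\inf(\mathrm{RP}_d)\le J(u)+Cd^\alpha(1+\|u\|_{W^{1,p}})^p. \tag{2.5}$$

**Proof.** A nontrivial linear combination of minors is nonconstant and affine in each entry, so it is not bounded above. Hence the convex hull of the range of $M$ is the whole space. In particular, the compact set $\{[\xi]\le1\}$ lies in the convex hull of finitely many points $M(A_i)$. By homogeneity, every $\xi$ is a convex combination of points $M(A)$ with $|A|\le C[\xi]$. This gives the upper bound in (2.3). The lower bound follows from Jensen's inequality.

By (2.1) and (2.3), almost optimal measures in the definition of $g$ have $p$-th moments at most $C\Lambda^p$. So (2.2) and Hölder's inequality give (2.4) for $\xi=\xi'$. Next, the convex function $\xi\mapsto\Lambda^{-p}g(x,u,(\Lambda^s\xi_s)_s)$, with $\Lambda$ frozen, is bounded by $C$ on $\{\max_s|\xi_s|\le2\}$. It is therefore $C$-Lipschitz on $\{\max_s|\xi_s|\le1\}$, which gives the rest of (2.4).

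The first two inequalities in (2.5) follow from the definitions. For the third, choose $x_E\in E$ and take $\nu_E$ almost optimal for $g(x_E,u(x_E),M(\nabla u|_E))$. Then use (2.2), (2.4) and the bound $|u-u(x_E)|\le d|\nabla u|$ on $E$. $\square$

## 3. An error estimate for $(\mathrm{RP}_d)$

**Theorem 3.1.** *Let $p>\min(m,n)$ and let (2.1) and (2.2) hold. Then*

$$0\le\inf(\mathrm{RP}_d)-\inf(\mathrm{AP})\le\begin{cases}C\,|\log d|^{-1}&\text{if }\min(m,n)\ge2,\\ C\,d^{\alpha/(1+\alpha)}&\text{if }\min(m,n)=1.\end{cases}$$

*The constant depends only on $\Omega,m,p,\alpha$, the mesh regularity, and the constants in (2.1) and (2.2). If the quasiconvex envelope of $\varphi$ is polyconvex, $\inf(\mathrm{AP})$ may be replaced by $\inf(\mathrm P)$.*

We shall mollify an almost optimal map. Mollification does not commute with minors of order $s\ge2$, but the discrepancies are summable over dyadic scales, so one of them is small. The cancellation behind this is the one familiar from [9]. Square functions are used to select good scales also in [5, 15].

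Fix an even mollifier $\rho\ge0$ supported in the unit ball and put $\rho_k=2^{kn}\rho(2^k\cdot)$. We write $f^*$ for the Hardy–Littlewood maximal function.

**Lemma 3.2.** *Let $2\le s\le\mu<p$, $v\in W^{1,p}(\mathbb R^n;\mathbb R^m)$ and $v_k=\rho_k*v$. If $H\in L^p(\mathbb R^n)$ and $H\ge|\nabla v|^*$, then*

$$\sum_{k\in\mathbb Z}\int_{\mathbb R^n}H^{p-s}\,\big|\rho_k*M_s(\nabla v)-M_s(\nabla v_k)\big|\,\mathrm dx\le C\|H\|_{L^p}^p. \tag{3.1}$$

**Proof.** Put

$$b_i=2^i|v_{i+1}-v_i|+|\nabla v_{i+1}-\nabla v_i|+2^{-i}|\nabla^2v_i|.$$

Each term is the modulus of a convolution of $\nabla v$ with $2^{in}\psi(2^i\cdot)$, where $\psi\in C_c^\infty$ has mean zero. For the first term, note that $\rho_1-\rho_0$ is the divergence of the odd field $\int_{1/2}^1t^{-n-1}x\rho(x/t)\,\mathrm dt$. The Littlewood–Paley inequality [13, Theorem 6.1.2] gives $\|(\sum_ib_i^2)^{1/2}\|_{L^p}\le C\|\nabla v\|_{L^p}$. By Hölder's inequality and the maximal theorem in $L^{p/(p-2)}$,

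$$\sum_ia_i^2\le C\|H\|_{L^p}^p,\qquad\text{where }a_i^2=\int b_i^2\,(H^{p-2})^*\,\mathrm dx. \tag{3.2}$$

Fix $k$ and $x$, and put $A=\nabla v_k(x)$, so that $|A|\le CH(x)$. Expand $M_s(\nabla v(y))$ in the minors of $\nabla v(y)-A$ and integrate against $\rho_k(x-y)$. The constant term is $M_s(A)$, and the linear term integrates to zero. So the integrand in (3.1) is bounded by a sum of terms

$$CH(x)^{p-j}\Big|\int\rho_k(x-y)\,\Delta(\nabla v(y)-A)\,\mathrm dy\Big|, \tag{3.3}$$

where $\Delta$ is a minor of order $j$ and $2\le j\le s$.

In $L^1_{\rm loc}$ we have

$$\Delta(\nabla v-A)=\Delta(\nabla v_k-A)+\sum_{i\ge k}\big(\Delta(\nabla v_{i+1}-A)-\Delta(\nabla v_i-A)\big).$$

The $i$-th difference is a sum of $j$ Jacobians, each having one row from $\nabla(v_{i+1}-v_i)$. Since cofactors of gradients are divergence free, we may move this derivative onto $\rho_k$. Put $\delta_k(x,y)=|\nabla v_k(y)-\nabla v_k(x)|$. We bound one of the remaining rows by $\delta_k+b_k+\dots+b_i$, and the other $j-2$ by $C(H(x)+H(y))$. Hence the integral of (3.3) over $x$ is at most

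$$C\int\Big(\delta_k^2+\sum_{i\ge k}2^{k-i}b_i(y)\big(\delta_k+b_k(y)+\dots+b_i(y)\big)\Big)\,\mathrm d\pi_k,$$

where

$$\mathrm d\pi_k=2^{kn}\mathbf 1_{\{|x-y|\le2^{-k}\}}\big(H(x)^{p-2}+H(y)^{p-2}\big)\,\mathrm dx\,\mathrm dy.$$

The norm of $b_i(y)$ in $L^2(\pi_k)$ is at most $Ca_i$. On the support of $\pi_k$ we have $\delta_k^2\le\int_0^1b_k(x+t(y-x))^2\,\mathrm dt$. Taking $x+t(y-x)$ and $y-x$ as new variables shows that $\|\delta_k\|_{L^2(\pi_k)}\le Ca_k$. The left-hand side of (3.1) is thus at most

$$C\sum_k\sum_{i\ge k}2^{k-i}a_i(a_k+\dots+a_i)\le C\sum_{l\ge0}(l+1)2^{-l}\sum_ia_i^2,$$

and (3.2) completes the proof. $\square$

**Proof of Theorem 3.1.** The lower bound is part of (2.5). We may suppose that $d$ is small and, after adding a constant, that $g\ge0$. Take $u$ with $J(u)\le\inf(\mathrm{AP})+d$. By (2.3) it has an extension to $\mathbb R^n$ with $\|u\|_{W^{1,p}}\le C$.

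As $\Omega$ is Lipschitz, there are a field $b\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $c_0>0$ such that, for small $\varrho$, the diffeomorphism $T=\mathrm{id}+\varrho b$ maps the $c_0\varrho$-neighbourhood of $\Omega$ into $\Omega$. Put $v=u\circ T$ and $v_k=\rho_k*v$, where $d\le2^{-k}\le c_0\varrho$. Jensen's inequality gives

$$\int_\Omega g(x,v_k,\rho_k*M(\nabla v))\,\mathrm dx\le\int_\Omega\int\rho_k(x-y)\,g\big(x,v_k(x),M(\nabla v(y))\big)\,\mathrm dy\,\mathrm dx.$$

On the right, replace the arguments of $g$ by $Ty$, $u(Ty)$ and $M(\nabla u(Ty))$. We have $|x-Ty|\le C\varrho$, and the minors of order $s$ change by at most $C\varrho|\nabla v(y)|^s$. The norm of $v_k(x)-v(y)$ in $L^p(\rho_k(x-y)\,\mathrm dx\,\mathrm dy)$ is at most $C2^{-k}$. By (2.4), the replacement costs at most $C\varrho^\alpha$. A change of variables then gives

$$\int_\Omega g(x,v_k,\rho_k*M(\nabla v))\,\mathrm dx\le J(u)+C\varrho^\alpha.$$

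Let $H=\big(((\mathbf 1_\Omega+|v|+|\nabla v|)^\mu)^*\big)^{1/\mu}$. Since $p>\mu$, we have $\|H\|_{L^p}\le C$. On $\Omega$, the quantity $1+|v_k|+|\nabla v_k|+[\rho_k*M(\nabla v)]$ is at most $CH$. By (2.4) and Lemma 3.2,

$$J(v_k)\le J(u)+C\varrho^\alpha+\epsilon_k,\qquad\epsilon_k\ge0,\quad\sum_k\epsilon_k\le C,$$

with $\epsilon_k=0$ if $\mu=1$.

Let $u_d\in U_d$ be the nodal interpolant of $v_k$. Since $d\le2^{-k}$, each element satisfies $\sup_E|\nabla^2v_k|\le C2^k\inf_E|\nabla v|^*$. Hence $\|\nabla(u_d-v_k)\|_{L^p(\Omega)}\le Cd2^k$ and $\|u_d-v_k\|_{L^p(\Omega)}\le Cd$. Now (2.4) and (2.5) yield

$$\inf(\mathrm{RP}_d)\le\inf(\mathrm{AP})+C(\varrho^\alpha+d2^k+d^\alpha)+\epsilon_k.$$

If $\mu=1$, take $\varrho=d^{1/(1+\alpha)}$ and $2^{-k}$ comparable to $\varrho$. Otherwise take $\varrho=d^{1/4}$. At least $c|\log d|$ indices satisfy $d^{1/2}\le2^{-k}\le c_0\varrho$, and one of them has $\epsilon_k\le C/|\log d|$. $\square$

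## 4. A lower bound and two auxiliary constructions

For $\mathcal N\ge3$, let $\mathcal P_{\mathcal N}$ consist of all continuous maps $\bar\Omega\to\mathbb R^m$ that are piecewise polynomial on some partition into convex polytopes, with

$$(\text{number of pieces})\times\max(\text{degree},1)\le\mathcal N.$$

The partition may depend on the map, and no shape regularity is required.

**Theorem 4.1.** *Let $n\ge2$, $m\ge20$, $p>\min(m,n)$, $\Omega=(0,1)^n$ and $l\in\{1,2,\dots,\infty\}$. There is a nonnegative integrand*

$$\varphi(x,u,A)=W(A)+\varphi_0(x,u)$$

*of class $C^l$, with $W$ polyconvex, which satisfies (2.1) and (2.2) with $\alpha=1$ and has the following properties.*

a) *(P) has exactly one solution $u_*$. It is Lipschitz, and $\Phi(u_*)=0$.*

b) *There are $c,\kappa>0$ such that, for all $\mathcal N\ge3$,*

$$\inf_{\mathcal P_{\mathcal N}}\Phi\ \ge\ \begin{cases}c\,(\log\mathcal N)^{-\kappa}&\text{if }l<\infty,\\ c\exp\big(-\kappa(\log\log\mathcal N)^2\big)&\text{if }l=\infty.\end{cases}$$

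For this integrand $J=\Phi$, and $U_d\subset\mathcal P_{\mathcal N}$ with $\mathcal N\le Cd^{-n}$. So (2.5) and Theorem 3.1 give the following.

**Corollary 4.2.** *For the integrand of Theorem 4.1 with $l<\infty$,*

$$c\,|\log d|^{-\kappa}\le\inf(\mathrm{RP}_d)-\min(\mathrm P)\le C\,|\log d|^{-1}.$$

*For $l=\infty$, this error is not $\mathcal O(d^\gamma)$ for any $\gamma>0$.*

Theorem 4.1 is proved in Sect. 5. The idea is to impose convex constraints on the minors under which a certain null Lagrangian equals the squared length of a part of the gradient. This fixes the variance of that part. A convex cost is then chosen so that the variance can be produced cheaply only by using many scales.

We work in $D=[0,1]^2$. Constants are absolute up to and including Lemma 5.1. Consider maps $U=(a,y,z)$ into $\mathbb R^{18}$, where $a$ has values in $\mathbb R^2$, $y$ in $\mathbb R^4$, and $z=(z_{ij})_{1\le i<j\le4}$ consists of six planar vector fields. Write $\{f,h\}=\partial_1f\,\partial_2h-\partial_2f\,\partial_1h$. With the basis $e_{ij}=e_i\wedge e_j$ of $\bigwedge^2\mathbb R^4$, put

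$$\mathcal A(y)=\partial_1y\wedge\partial_2y=\sum_{i<j}\{y_i,y_j\}e_{ij},\qquad\operatorname{div}z=\sum_{i<j}(\operatorname{div}z_{ij})e_{ij}.$$

The Pfaffian $\operatorname{Pf}X=X_{12}X_{34}-X_{13}X_{24}+X_{14}X_{23}$ vanishes on simple bivectors, in particular on $\mathcal A(y)$. For $\lambda\in B:=[1,2]^2$ and $t\in\mathbb R$, let

$$X(\lambda,t)=te_{12}+e_{34}+\lambda_1(e_{13}+e_{24})+\lambda_2(e_{14}-e_{23}).$$

Then

$$\operatorname{Pf}X(\lambda,t)=t-|\lambda|^2,\qquad X(\lambda,|\lambda|^2)=(e_3+\lambda_2e_1+\lambda_1e_2)\wedge(e_4-\lambda_1e_1+\lambda_2e_2). \tag{4.1}$$

Let $\{z,a\}$ be the vector of all brackets of a component of $z$ with a component of $a$. Define

$$V(\nabla U)=\operatorname{dist}\Big(\big(\nabla a,\ \mathcal A(y)+\operatorname{div}z,\ \{z,a\}\big),\ \mathcal C\Big),$$

$$\mathcal C=\big\{(\operatorname{diag}\lambda,\ X(\lambda,t),\ 0);\ \lambda\in B,\ 0\le t\le8\big\}.$$

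The set $\mathcal C$ is convex and compact, so $V$ is a convex Lipschitz function of $M(\nabla U)$. Finally, let $\lambda_U$ be the projection of $(\partial_1a_1,\partial_2a_2)$ onto $B$, and let

$$t_U=\{y_1,y_2\}+\operatorname{div}z_{12}.$$

This is the null Lagrangian mentioned above.

**Lemma 4.3.** *Pointwise, $|\nabla a-\operatorname{diag}\lambda_U|+\big|t_U-|\lambda_U|^2\big|\le CV(\nabla U)$.*

**Proof.** Let $(\lambda,t)$ give the nearest point of $\mathcal C$. Each of $|\nabla a-\operatorname{diag}\lambda|$, $|\lambda_U-\lambda|$ and $|t_U-t|$ is at most $V$. It remains to show $|t-|\lambda|^2|\le CV$, which is clear for $V>1/2$.

If $V\le1/2$, both singular values of $\nabla a$ are at least $1/2$, so $|\nabla z|\le2|\{z,a\}|\le2V$. Hence $|\mathcal A(y)-X(\lambda,t)|\le CV$. The claim follows from (4.1) and $\operatorname{Pf}\mathcal A(y)=0$. $\square$

The first construction shows that $\mathcal A(y)+\operatorname{div}z$ can be prescribed on exponentially small squares at a polynomial cost in the Lipschitz constant. It passes area from scale to scale along thin layers. This is modelled on the multiscale fillings of Young [20] and the maps of Berdnikov, Guth and Manin [5]. The role of non-simple bivectors was suggested by Wenger's work [19].

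Fix $0<\varepsilon\le1/8$ and $k\in\mathbb N$. Remove from $D$ its central vertical strip of relative width $\varepsilon$. From each remaining rectangle remove its central horizontal strip of relative width $\varepsilon$. Continue alternately, for $2k$ steps in all. The strip removed from a rectangle is its *gap*, and the two remaining parts are its *children*. The $4^k$ squares left at the end are the *cells*; their side is $r=((1-\varepsilon)/2)^k$. By $\theta R$ we mean the rectangle $R$ dilated by the factor $\theta$ about its centre.

**Lemma 4.4.** *For each cell $Q$, let $X_Q=v_Q\wedge w_Q$ with $|v_Q|,|w_Q|\le3$. Then there are Lipschitz maps $y$, $z$ on $D$ and $\Theta:D\to D$ such that:*

a) *$\|y\|_{W^{1,\infty}}+\|z\|_{W^{1,\infty}}\le C\varepsilon^{-6}$, $|\nabla\Theta|\le C$, $|\Theta(x)-x|\le C\varepsilon$, and $\Theta=\mathrm{id}$ on the cells;*

b) *$z$ vanishes outside finitely many rectangles, on each of which $\Theta$ is constant;*

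c) *$|\mathcal A(y)+\operatorname{div}z|\le C$ on $D$, and $\mathcal A(y)+\operatorname{div}z=X_Q$ on $(1-2\varepsilon)Q$.*

**Proof.** For a child, consider the side that borders its parent's gap. Its central segment of relative length $\varepsilon$ will be called the *port* of the child. Unless the child is a cell, the port is one end of its own gap. The port of $D$ is the lower end of its gap.

Proceeding from children to parents, we define $y$ on each rectangle $R$ so that:

- $y=0$ on $\partial R$ outside the port;
- on the port, parametrized affinely by $[0,1]$, $y$ is a smooth loop $\ell_R$ supported in $[\frac14,\frac34]$, with $\|\ell_R\|_{C^2}\le C\varepsilon^{-2}\operatorname{diam}R$;
- $\int_R\mathcal A(y)=Y_R$, where $Y_R:=\sum_{Q\subset R}\int_Q\mathcal A(y)$.

*Cells.* By a rotation and a dilation, identify $Q$ with $[0,1]^2$, with the port on $s_2=0$. Take $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[\varepsilon,1-\varepsilon]$, with $|\chi'|\le C\varepsilon^{-1}$ and $|\chi''|\le C\varepsilon^{-2}$. Put $\gamma(s)=\chi(s)(1,s)$, extended by zero.

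Let $\varrho$ be continuous, equal to $\sqrt{2(1-s)}$ on $[\varepsilon,1-\varepsilon]$, constant on $[0,\varepsilon]$, and affine on $[1-\varepsilon,1]$ with $\varrho(1)=0$. Let $\varsigma$ decrease affinely from $2/\varepsilon$ to $1$ on $[0,\varepsilon]$ and equal $1$ afterwards. Define

$$\Psi(s_1,s_2)=\varrho(s_2)\,\gamma\big(\tfrac12+\varsigma(s_2)(s_1-\tfrac12)\big),\qquad y=r(\Psi_1v_Q+\Psi_2w_Q).$$

For $s_2<\varepsilon$ we have $\det\nabla\Psi=0$. For $s_2>\varepsilon$ we have $\det\nabla\Psi=-(\varrho\varrho')(s_2)\chi(s_1)^2\in[0,2]$, and this equals $1$ on $[\varepsilon,1-\varepsilon]^2$. Moreover $\mathcal A(y)=(\det\nabla\Psi)X_Q$ and $|\nabla y|\le C\varepsilon^{-3}$. The three requirements hold for $Q$. It also follows that $|Y_R|\le C(\operatorname{diam}R)^2$ for every $R$.

*Parents.* Let $R$ have children $R'$ and $R''$, and let $h=\operatorname{diam}R$. Fix six smooth planar loops $\gamma^{ij}$ with disjoint supports in $[\frac14,\frac34]$ and $\int\gamma_1^{ij}\,\mathrm d\gamma_2^{ij}=1$. Parametrize the port in the positive direction of $\partial R$, and put

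$$\ell_R=h\sum_{i<j}\big(\gamma_1^{ij}e_i+h^{-2}(Y_R)_{ij}\,\gamma_2^{ij}e_j\big).$$

Then $\frac12\int\ell_R\wedge\mathrm d\ell_R=Y_R$ and $\|\ell_R\|_{C^2}\le Ch$.

The rectangle $I=\varepsilon R$ is the part of the gap between the ports of the children. Use affine coordinates $(s_1,s_2)\in[0,1]^2$ on $I$. Here $s_1$ runs across the gap and agrees with the parameter on the port of $R$, the side $s_2=0$ faces that port, and $R'$ is adjacent to $s_1=0$.

Between the port of $R$ and $I$ put $y=\ell_R(s_1)$. In the part of the gap beyond $I$ put $y=0$. On $I$ put

$$y=\ell_R(s_1)\vartheta(s_2)+\ell_{R'}(s_2)\vartheta(s_1)+\ell_{R''}(s_2)\vartheta(1-s_1).$$

The loops of the children are parametrized by $s_2$, and $\vartheta$ is a fixed smooth function equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$.

These definitions match continuously. At points of the gap outside $\frac12I$, the map $y$ depends locally on only one coordinate, so $\mathcal A(y)=0$ there. Stokes' theorem gives $\int_R\mathcal A(y)=\frac12\oint_{\partial R}y\wedge\mathrm dy=Y_R$, which completes the induction. Since $Y_R=Y_{R'}+Y_{R''}$, we also obtain $\int_I\mathcal A(y)=0$.

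*The maps $z$ and $\Theta$.* On $I$, each component $f$ of $-\mathcal A(y)$ is smooth, has mean zero and is supported in $\frac12I$. It satisfies $|f|+\varepsilon h|\nabla f|\le C\varepsilon^{-6}$. Extend $f$ by zero. Let $\bar f(x_2)=\int f\,\mathrm dx_1$, and let $b$ be a rescaled standard bump of integral one on the horizontal side of $\frac12I$. The field

$$\Big(\int_{-\infty}^{x_1}\big(f(s,x_2)-b(s)\bar f(x_2)\big)\mathrm ds,\ \ b(x_1)\int_{-\infty}^{x_2}\bar f(s)\,\mathrm ds\Big)$$

is supported in $\frac12I$, has divergence $f$, and has gradient at most $C\varepsilon^{-6}$. These fields define $z$ on the rectangles $I$, and we put $z=0$ elsewhere. Then $\mathcal A(y)+\operatorname{div}z=0$ in every gap, and c) follows.

Finally, fix a Lipschitz self-map of $[0,1]^2$ that is the identity on the boundary and constant on $[\frac14,\frac34]^2$. Let $\Theta$ be its affine copy on each $I$, and the identity elsewhere. All aspect ratios are at most $3$, so a) and b) hold. $\square$

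The second construction is a laminate adapted to the function

$$G(\lambda)=24+\lambda_2^3-3\lambda_1\lambda_2^2+(\lambda_1-\lambda_2)_+^3. \tag{4.2}$$

Expanding the cube shows that $G$ is symmetric in $\lambda_1,\lambda_2$. It is of class $C^2$ and positive on $B$. The zigzag below, and the loss incurred when only few steps are allowed, are an analogue of the "buzzer" protocol and its bounded-round analysis by Braverman, Garg, Pankratov and Weinstein [6].

From now on $K$ is a large integer, and

$$\eta=K^{-8},\qquad\sigma=K^{-3},\qquad\lambda^0=(\tfrac32,\tfrac32).$$

**Lemma 4.5.** *There are a map $\tilde a:D\to\mathbb R^2$ with $|\nabla\tilde a|\le C$ and $|\tilde a(x)-\frac32x|\le C\eta$, and finitely many nonoverlapping squares $S\subset D$ of side at least $K^{-40K^2}$, such that $\nabla\tilde a=\operatorname{diag}\lambda_S$ on $S$ with $\lambda_S\in B$, and*

$$\sum_S|S|\ge1-C\eta,\qquad\sum_S|S|\,G(\lambda_S)\le G(\lambda^0)+CK^{-4},$$

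$$m_2:=\sum_S|S|\,|\lambda_S|^2\ge|\lambda^0|^2+\tfrac14-C\eta.$$

**Proof.** Let $N=K^2$, $L=K^{10}$ and $\delta=1/(2N)$. For $0\le i<2N$, put $\lambda^{i+1}=\lambda^i+\delta e_j$, where $j=1$ for even $i$ and $j=2$ for odd $i$. Let $\hat\lambda^i$ be $\lambda^i$ with its $j$-th coordinate replaced by $1$. Then $\lambda^i=(1-\theta_i)\lambda^{i+1}+\theta_i\hat\lambda^i$ for some $\theta_i\in(0,1)$.

These successive splittings produce a probability measure $\nu$ with barycentre $\lambda^0$, supported on the points $\hat\lambda^i$ and $\lambda^{2N}=(2,2)$. All its atoms have distance at least $1/2$ from $\lambda^0$, so $\int|\lambda|^2\mathrm d\nu\ge|\lambda^0|^2+\frac14$. By (4.2) and symmetry, each splitting raises the mean of $G$ by at most $\delta^3$. Thus $\int G\,\mathrm d\nu\le G(\lambda^0)+N^{-2}$.

To realize $\nu$, start from $\tilde a(x)=\frac32x$. Let $\tau_i$ be the $1$-periodic sawtooth with $\tau_i(0)=0$, slope $\delta$ on $(0,1-\theta_i)$, and slope $1-\lambda_j^i$ on $(1-\theta_i,1)$. Note that $0\le\tau_i\le1$. On a square, translated to $[0,h]^2$, where the gradient is $\operatorname{diag}\lambda^i$, add to $\tilde a_j$ the function

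$$\min\big\{(h/L)\,\tau_i(Lx_j/h),\ x_{3-j},\ h-x_{3-j}\big\}.$$

It vanishes on the boundary. Divide the square into squares of side $h/L^2$. Discard those lying in the two boundary strips of width $h/L$ and those crossed by a kink of the sawtooth. They cover a fraction at most $C/L$. On the others the gradient is $\operatorname{diag}\lambda^{i+1}$ or $\operatorname{diag}\hat\lambda^i$. Continue only on squares of the first kind.

After $2N$ steps, the undivided squares that were not discarded have side at least $L^{-4N}$. The measure with masses $|S|$ at the points $\lambda_S$ differs from $\nu$ by at most $CN/L=C\eta$ in total variation. The gradient stays bounded because discarded squares are not changed again. The added functions sum to at most $2/L$. $\square$

## 5. Proof of the lower bound

Choose $L_0>0$ so that $G+L_0|\cdot|^2$ is convex on $B$. Extend it to a nonnegative convex Lipschitz function $F$ on $\mathbb R^2$, namely the supremum of zero and its tangent planes at points of $B$. Put

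$$W_K(\nabla U)=F(\partial_1a_1,\partial_2a_2)+K^2V(\nabla U).$$

This is a convex and $CK^2$-Lipschitz function of $M(\nabla U)$.

Call a Lipschitz map $U=(a,y,z)$ on $D$ *$K$-simple* if, for $j=1,2$, the function $\partial_ja_j$ is piecewise monotone with at most $2^K$ pieces on almost every line parallel to $e_j$. Let $D'=[\eta,1-\eta]^2$ and $D''=[2\eta,1-2\eta]^2$. Fix a cut-off function $\zeta$ with $\mathbf 1_{D''}\le\zeta\le\mathbf 1_{D'}$ and $|\nabla\zeta|\le C/\eta$.

**Lemma 5.1.** *There is an absolute constant $c_1\ge1$ such that, for all large $K$, there are Lipschitz maps $U_K:D\to\mathbb R^{18}$ and $f_K:D\to[0,\infty)$ with the following properties.*

a) *Each of $\|U_K\|_{W^{1,\infty}}$, $\|f_K\|_{L^\infty}$ and $\log\|\nabla f_K\|_{L^\infty}$ is at most $K^{c_1}$.*

b) *$W_K(\nabla U_K)\le f_K$ almost everywhere.*

c) *If $U$ is $K$-simple and*

$$\int_D|U-U_K|\,(1+|\nabla U|+|\nabla U_K|)\,\mathrm dx\le\eta^2, \tag{5.1}$$

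*then $\int_D\zeta\,(W_K(\nabla U)-f_K)\,\mathrm dx\ge\sigma/8$.*

**Proof.** *Step 1: construction.* Take $\tilde a$ and the squares $S$ from Lemma 4.5. Use the cells corresponding to $k=K^3$ and $\varepsilon=\eta/k$. Their total area is $(1-\varepsilon)^{2k}\ge1-2\eta$, and $4^{-k}\le r\le\eta K^{-40K^2}$ for large $K$.

Call a cell $Q$ *good* if it lies in some $S$. In that case put $\lambda_Q=\lambda_S$ and $X_Q=X(\lambda_Q,|\lambda_Q|^2)$, which is admissible in Lemma 4.4 by (4.1). For the other cells put $X_Q=0$. A cell that meets $S$ without lying in it is within $2r$ of $\partial S$. Therefore the squares $(1-4\varepsilon)Q$, with $Q$ good, cover $D$ up to a set of measure $C\eta$.

With $y,z,\Theta$ from Lemma 4.4, let $U_K=(\tilde a\circ\Theta,y,z)$. By Lemma 4.4 b), $\{z,\tilde a\circ\Theta\}=0$. Together with Lemma 4.4 c), this gives $V(\nabla U_K)\le C$, and so $W_K(\nabla U_K)\le C_1K^2$ for an absolute $C_1$. On $(1-2\varepsilon)Q$ with $Q$ good,

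$$V(\nabla U_K)=0,\qquad W_K(\nabla U_K)=F(\lambda_Q),\qquad t_{U_K}=|\lambda_Q|^2.$$

Define

$$f_K=\min\Big\{C_1K^2,\ \min_{Q\text{ good}}\Big(F(\lambda_Q)+\frac{C_1K^2}{\varepsilon r}\operatorname{dist}\big(\cdot,(1-4\varepsilon)Q\big)\Big)\Big\}.$$

Then a) and b) hold. Since $|t_{U_K}|\le C$, Lemma 4.5 gives

$$\int_Df_K\le G(\lambda^0)+L_0m_2+CK^{-4},\qquad\int_D\zeta\,t_{U_K}\ge m_2-C\eta. \tag{5.2}$$

*Step 2: the variance is prescribed.* Now let $U=(a,y,z)$ be as in c), and put $\mathcal V=\int_{D''}V(\nabla U)$. Integrating by parts and using (5.1), we find $|\int_D\zeta(t_U-t_{U_K})|\le C\eta$. For the Jacobian in $t_U$, this uses the identity $\int\zeta\{f,h\}=-\int f\{\zeta,h\}$. Hence

$$\int_D\zeta\,t_U\ge m_2-C\eta,\qquad\|a-\tfrac32x\|_{L^1(D)}\le C\eta. \tag{5.3}$$

Put

$$G_\sigma(\lambda)=G(\lambda)-\sigma\big(2\lambda_1\lambda_2+|\lambda_1-\lambda_2|\big).$$

As $|\lambda_1-\lambda_2|\le1$ on $B$, we have $G\ge G_\sigma+\sigma|\lambda|^2$ there, with equality at $\lambda^0$. By Lemma 4.3,

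$$W_K(\nabla U)\ge G_\sigma(\lambda_U)+(L_0+\sigma)\,t_U+(K^2-C)\,V(\nabla U). \tag{5.4}$$

*Step 3: an approximate Jensen inequality.* We claim that

$$\int_D\zeta\,G_\sigma(\lambda_U)\ge G_\sigma(\lambda^0)-C\big(K\sigma^{3/2}+K\mathcal V+\sqrt\eta\big). \tag{5.5}$$

For fixed $\lambda_2$, the function $G_\sigma$ is the sum of an affine function of $\lambda_1$ and $q(\lambda_1-\lambda_2)$, where $q(s)=s_+^3-2\sigma s_+$. The positive part $q_+$ is convex, and $0\le q_+-q\le2\sigma^{3/2}$. By symmetry, $G_\sigma$ satisfies the midpoint convexity inequality in each variable separately, up to an error $2\sigma^{3/2}$. It is also bounded and Lipschitz on $B$, uniformly in $K$.

Let $\lambda=\lambda_U$ on $D''$ and $\lambda=\lambda^0$ on $D\setminus D''$, and extend $\lambda$ periodically. For $0<h\le h_0:=\sqrt\eta$, put

$$\lambda_j^h(x)=\frac1h\int_0^h\lambda_j(x+se_j)\,\mathrm ds,\qquad I(h)=\int_DG_\sigma(\lambda_1^h,\lambda_2^h)\,\mathrm dx.$$

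If $x+[0,h]^2\subset D''$, the integrals of $\mathrm da_1$ and $\mathrm da_2$ around this square vanish. The remaining points $x\in D$ have measure at most $C(\eta+h)$. So Lemma 4.3 and Fubini's theorem give

$$\|\lambda_1^h(\cdot+he_2)-\lambda_1^h\|_{L^1(D)}+\|\lambda_2^h(\cdot+he_1)-\lambda_2^h\|_{L^1(D)}\le C(\mathcal V+\eta+h). \tag{5.6}$$

We have $\lambda_j^{2h}=\frac12(\lambda_j^h+\lambda_j^h(\cdot+he_j))$. Apply the midpoint inequality in the first variable. In the term containing $\lambda_1^h(\cdot+he_1)$, replace $\lambda_2^h$ by $\lambda_2^h(\cdot+he_1)$ using (5.6). By periodicity,

$$\int_DG_\sigma(\lambda_1^{2h},\lambda_2^h)\le I(h)+2\sigma^{3/2}+C(\mathcal V+\eta+h).$$

The bound in (5.6) also holds for $\lambda_1^{2h}(\cdot+he_2)-\lambda_1^{2h}$, by averaging. The same argument in the second variable therefore gives

$$I(2h)\le I(h)+4\sigma^{3/2}+C(\mathcal V+\eta+h).$$

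After $K$ steps,

$$I(h_0)\le I(2^{-K}h_0)+CK(\sigma^{3/2}+\mathcal V+\eta)+Ch_0.$$

At the fine end, $K$-simplicity bounds the variation of $\lambda_j$ over one period of almost every line parallel to $e_j$ by $C2^K$. Thus $\|\lambda_j^h-\lambda_j\|_{L^1(D)}\le C2^Kh$, and

$$I(2^{-K}h_0)\le\int_D\zeta\,G_\sigma(\lambda_U)+Ch_0.$$

At the coarse end, compare $\lambda_j^{h_0}$ with the difference quotient of $a_j$ in the direction $e_j$. Lemma 4.3 and (5.3) give

$$\|\lambda_j^{h_0}-\tfrac32\|_{L^1(D)}\le C(\mathcal V+h_0+\eta/h_0).$$

Hence $I(h_0)\ge G_\sigma(\lambda^0)-C(\mathcal V+h_0)$. Since $K\eta\le h_0$, (5.5) follows.

*Step 4: conclusion.* Combine (5.2)–(5.5). For large $K$, the term $(K^2-C)\mathcal V$ absorbs $CK\mathcal V$. Therefore

$$\int_D\zeta\,(W_K(\nabla U)-f_K)\ge\sigma\,(m_2-|\lambda^0|^2)-CK^{-7/2}\ge\frac\sigma4-CK^{-7/2}\ge\frac\sigma8.\qquad\square$$

**Proof of Theorem 4.1.** The first three steps concern $n=2$ and $m=20$. We write $u=(v,\beta)$, where $v$ has 18 components and $\beta$ has two. The role of $\beta$ is to encode all the functions $f_K$ in a gradient, so that $W$ need not depend on $x$.

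*Step 1: the minimizer.* For $j\ge j_0$, with $j_0$ large, put

$$K_j=2^j,\quad\eta_j=K_j^{-8},\quad\delta_j=K_j^{-c_1},\quad r_j=2^{-j-3},\quad T_j(x)=\frac{x-(2^{-j},\frac12)}{r_j}.$$

Let $D_j=T_j^{-1}(D)$. The larger squares $T_j^{-1}([-1,2]^2)$ are disjoint and lie in $\Omega$.

Extend $U_{K_j}$ to a map supported in $[-1,2]^2$ with $W^{1,\infty}$-norm at most $CK_j^{c_1}$. Fix a smooth $\chi$, supported in the same square, with $\chi=1$ on $D$. Then

$$v_*=\sum_j\delta_jr_j\,U_{K_j}\circ T_j\qquad\text{and}\qquad\theta=\sum_j\delta_j\,\chi\circ T_j$$

are Lipschitz on $\mathbb R^2$.

Since $W_K(A)\le CK^2(1+|A|^2)$, we can choose $c_2$ so that $P_j=K_j^{c_2}$ satisfies

$$P_j\ge\sup f_{K_j},\qquad P_j\ge4W_{K_j}(\nabla v_*/\delta_j)\quad\text{a.e.} \tag{5.7}$$

With $D'$ corresponding to $K_j$, put

$$\tilde f_j=\max\big\{f_{K_j},\ P_j\min(1,\operatorname{dist}(\cdot,D')/\eta_j)\big\}.$$

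This function equals $f_{K_j}$ on $D'$ and $P_j$ on $\partial D$. Let $b_j=\delta_j^2(1-\tilde f_j/P_j)\circ T_j$ on $D_j$, and $b_j=0$ elsewhere. Then $0\le b_j\le\delta_j^2$, and $b_j$ is Lipschitz with constant at most $\exp(CK_j^{c_1})$.

Let $\Gamma f$ be the Newtonian potential of a Lipschitz function $f$ supported in $\bar\Omega$, so that $\Delta\Gamma f=f$. Splitting the singular integral for $\nabla^2\Gamma f$ at radius $\varrho\le1$ gives the standard bound

$$\|\nabla^2\Gamma f\|_{L^\infty}\le C\big((1+|\log\varrho|)\|f\|_{L^\infty}+\varrho\|\nabla f\|_{L^\infty}\big).$$

With $\varrho=\delta_j^2\exp(-CK_j^{c_1})$, this yields $\|\nabla^2\Gamma b_j\|_{L^\infty}\le C\delta_j^2K_j^{c_1}=C\delta_j$, which is summable. Therefore

$$\beta_*=\nabla\Gamma\Big(2\theta^2-\sum_jb_j\Big)+(-\partial_2,\partial_1)\Gamma\theta$$

is Lipschitz. It satisfies $\operatorname{div}\beta_*=2\theta^2-\sum_jb_j$ and $\operatorname{curl}\beta_*=\theta$. We put $u_*=(v_*,\beta_*)$.

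*Step 2: polyconvex inequalities satisfied by $u_*$.* Define

$$\mathcal L_j(\nabla\beta)=P_j\delta_j^{-2}\big(\operatorname{div}\beta-2\delta_j\operatorname{curl}\beta+\delta_j^2\big),\qquad h_j(\nabla u)=W_{K_j}(\nabla v/\delta_j)-\mathcal L_j(\nabla\beta).$$

Then $h_j=\hat h_j\circ M$ with $\hat h_j$ convex. For some absolute $c_3$, both $|\hat h_j(0)|$ and the Lipschitz constant of $\hat h_j$ are at most $K_j^{c_3}$. Moreover,

$$\mathcal L_j(\nabla\beta_*)=P_j\delta_j^{-2}\Big((\theta-\delta_j)^2+\theta^2-\sum_ib_i\Big).$$

On $D_j$ this equals $\tilde f_j\circ T_j$. On $D_i$ with $i\ne j$ it is at least $P_j/4$, because $b_i\le\theta^2$ and $|\delta_i-\delta_j|\ge\delta_j/2$. Outside all the squares it is at least $P_j/2$. By Lemma 5.1 b) and (5.7),

$$h_j(\nabla u_*)\le0\quad\text{a.e. in }\Omega,\text{ for every }j. \tag{5.8}$$

*Step 3: piecewise polynomials violate them.* We claim that there is $c_4$ with the following property. For every $R$ there is $j_1$ such that, if $j\ge j_1$, $\mathcal N\le2^{K_j}$, $u\in\mathcal P_{\mathcal N}$ and $\|u\|_{W^{1,p}}\le R$, then

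$$\tau:=\int_\Omega\big(h_j(\nabla u)_++|u-u_*|\big)\,\mathrm dx\ge K_j^{-c_4}. \tag{5.9}$$

Let $U=(\delta_jr_j)^{-1}v\circ T_j^{-1}$ on $D$. A line meets each convex piece in an interval, and on that interval the derivative of a polynomial of degree at most $q$, $q\ge1$, has at most $q$ monotone pieces. So $U$ is $K_j$-simple.

Since $p>2$, we have $\|u\|_{L^\infty}+\|\nabla u\|_{L^2}\le C_R$, and thus $\|u-u_*\|_{L^2}\le C_R\sqrt\tau$. The left-hand side of (5.1) is therefore at most $C_R\delta_j^{-2}r_j^{-3}\sqrt\tau$.

On the support of $\zeta\circ T_j$,

$$(W_{K_j}(\nabla U)-f_{K_j})\circ T_j=h_j(\nabla u)+\mathcal L_j(\nabla\beta)-\mathcal L_j(\nabla\beta_*).$$

As $\mathcal L_j$ is affine, integration by parts gives

$$\int_D\zeta\,(W_{K_j}(\nabla U)-f_{K_j})\le r_j^{-2}\Big(1+\frac{CP_j}{\delta_j^2\eta_jr_j}\Big)\tau.$$

The coefficients of $\sqrt\tau$ and $\tau$ in these two bounds grow at most like fixed powers of $K_j$. If $c_4$ is large and (5.9) failed for a large $j$, then (5.1) would hold while the last integral would be smaller than $K_j^{-3}/8$. This contradicts Lemma 5.1 c).

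*Step 4: the integrand.* Now let $n\ge2$ and $m\ge20$. Regard $u_*$ as independent of $x_3,\dots,x_n$, with its additional components zero. Let $h_j$ act on the upper left $20\times2$ block of $A$.

On $\mathbb R^m$ and on $\mathbb R^{m\times n}$, let $\psi$ denote a mollification of $(|\cdot|-R_0)_+^p$. Here $R_0$ is so large that $\psi(u_*)=\psi(\nabla u_*)=0$ in $\Omega$.

Put $\tau_j=K_j^{-c_4}/8$. Let $g_j$ be the mollification of $(\hat h_j-\tau_j)_+$ at radius $\tau_jK_j^{-c_3}$. Let $k_j$ be the mollification in $(x,u)$ of $(|u-u_*(x)|-\tau_j)_+$ at radius $\tau_j/(1+\operatorname{Lip}u_*)$. These functions are smooth and nonnegative, and $g_j$ is convex. By (5.8) and the choice of the radii, $g_j(M(\nabla u_*))=0$ a.e. and $k_j(x,u_*(x))=0$. Furthermore,

$$g_j(M(A))\ge h_j(A)_+-2\tau_j,\qquad k_j(x,u)\ge|u-u_*(x)|-2\tau_j. \tag{5.10}$$

For some $c_5$, their values at the origin are at most $CK_j^{c_5}$, and their derivatives of order $i\ge1$ are bounded by $C_iK_j^{c_5i}$. Put $\omega_j=K_j^{-c_5l-1}$ if $l<\infty$, and $\omega_j=2^{-j^2}$ if $l=\infty$. Define

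$$W(A)=\psi(A)+\sum_j\omega_j\,g_j(M(A)),\qquad\varphi_0(x,u)=\psi(u)+\sum_j\omega_j\,k_j(x,u).$$

The sums $\sum\omega_jg_j$ and $\sum\omega_jk_j$ are globally Lipschitz and of class $C^l$. Only minors of order at most two occur, and $p>2$. So (2.1) and (2.2) hold with $\alpha=1$. Clearly $W$ is polyconvex and $\Phi(u_*)=0$. If $\Phi(u)=0$, then (5.10) gives $|u-u_*|\le2\tau_j$ for all $j$, so $u=u_*$. This proves a).

For b), take $R$ such that $\int(\psi(u)+\psi(\nabla u))\le1$ on a planar slice $(x_3,\dots,x_n)=\text{const}$ bounds the $W^{1,p}$-norm on that slice by $R$. Let $u\in\mathcal P_{\mathcal N}$, and let $j\ge j_1$ be the least index with $2^{K_j}\ge\mathcal N$. Then $2^j=K_j\le C\log\mathcal N$.

On almost every slice, either the energy exceeds $1$, or Step 3 applies to the first 20 components of $u$. In the second case, (5.9) and (5.10) show that the energy on the slice is at least $4\omega_j\tau_j$. Thus

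$$\Phi(u)\ge\min(1,4\omega_j\tau_j).$$

Inserting the two choices of $\omega_j$ gives b). $\square$

## 6. Comparison with earlier results and final remarks

For $m=1$, Theorem 3.1 removes the $W^{1+\alpha,\infty}$ hypothesis of [16], at the price of the exponent $\alpha/(1+\alpha)$ in place of $\alpha$. For $n=1$, the estimate of [16] is the better one where it applies. For $\mu\ge2$, Theorem 3.1 supplies an estimate in the case left open there.

The example of Theorem 4.1 also respects the structural condition (2.2e) of [16]. Indeed, a sum of $tW$, a constant and a combination of minors is polyconvex for $t\ge0$, and has quasiconvex envelope $-\infty$ for $t<0$. Smoothness of the data and a polyconvex quasiconvexification therefore do not imply any rate $\mathcal O(d^\alpha)$ in the vectorial case.

Convergence slower than every power was known for the direct discretization of the Tartar square [17], following the singular perturbation analysis in [18]. That energy is not quasiconvex, and the slow rate comes from the oscillations of minimizing sequences, which relaxation is meant to remove. In Theorem 4.1 the integrand coincides with its polyconvex and quasiconvex envelopes, and the many scales belong to the minimizer itself.

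In fact, $u_*\notin W^{1+s,p}(\Omega;\mathbb R^m)$ for every $s>0$. Otherwise the standard approximation properties of $U_d$ and (2.4) would give an algebraic rate. Our $W$ is degenerate, since it vanishes on a large set. The example therefore does not conflict with the optimal rates for small loads in [7], or with fractional differentiability for nondegenerate problems, cf. [11].

Two questions remain. The first is the optimal power of the logarithm: our upper bound has exponent $1$, while the exponent $\kappa$ produced by the proof is large. The second is whether algebraic rates hold for $2\le m<20$ and $n\ge2$, in particular for $m=n=2$ and $m=n=3$. In those dimensions we have proved only the upper bound.
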